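# On a Short Proof of Double Robustness Under Missingness Not at Random With a Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that an outcome is missing not at random and that a shadow variable is recorded for every individual. Miao & Tchetgen Tchetgen (2016) studied three estimators of the outcome mean in this setting. Given a correct log odds ratio model, each is consistent if either of two baseline models is correct. We give a short, self-contained proof that treats the three estimators together. One application of Bayes' rule turns the weighted estimating equations and the three biases into averages over the incomplete cases. Each bias is then the average of a product of two factors, one for each baseline model. We also make precise the theorem's requirement of a unique solution, and show by example that a unique joint solution alone is not enough.

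*Some key words:* Doubly robust estimation; Missingness not at random; Odds ratio; Shadow variable.

## 1. Introduction

An estimator is doubly robust if it relies on two working models and stays consistent when one of them is wrong. Many such estimators are available for an outcome missing at random (Scharfstein et al., 1999; Kang & Schafer, 2007; Robins et al., 2007). Under missingness not at random, the association between the outcome and its missingness must be either fixed in advance (Vansteelandt et al., 2007) or learned from further information. A shadow variable can supply that information (D'Haultfoeuille, 2010; Wang et al., 2014; Miao et al., 2015).

We write $Y$ for the outcome and $\mu=E(Y)$ for its mean, and set $R=1$ if $Y$ is observed and $R=0$ otherwise. The data are independent copies of $(X,Z,R,RY)$, where $X$ is a vector of covariates and $Z$ is a shadow variable in the following sense.

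**Assumption 1.** (i) $Z\not\perp\!\!\!\perp Y\mid X$; (ii) $Z\perp\!\!\!\perp R\mid (Y,X)$.

Under this assumption, Miao et al. (2015) constructed a doubly robust estimator of $\mu$. Miao & Tchetgen Tchetgen (2016) added two more, and their Theorem 1 asserts the double robustness of all three. Their proof starts from a three-part convergence lemma and then takes the estimators one at a time.

In this paper, we derive the theorem from a single identity. Once the odds ratio is right, weighting the complete cases by the working odds of nonresponse reproduces the incomplete cases, up to a factor $k$ that depends only on $X$. A correct propensity score model makes $k=1$. A correct outcome model makes the residuals orthogonal to every function of $X$, so that $k$ does not matter. These two facts handle both the nuisance parameters and the three biases.

## 2. Doubly robust estimators

We factorize the odds of nonresponse, taken to be positive and finite, as

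$$
\frac{\mathrm{pr}(R=0\mid y,x)}{\mathrm{pr}(R=1\mid y,x)}=a(x)\,e^{\mathrm{OR}(y\mid x)},\qquad \mathrm{OR}(0\mid x)=0. \tag{1}
$$

Here $\mathrm{OR}$ is the log odds ratio function and $1/\{1+a(x)\}=\mathrm{pr}(R=1\mid Y=0,x)$ is the baseline propensity score. There are three parametric working models: a baseline propensity score model, which we express through its odds $a(x;\alpha)>0$; a baseline outcome model $f(z,y\mid R=1,x;\beta)$, with score $S$; and a log odds ratio model $\mathrm{OR}(y\mid x;\gamma)$. When a model is correct, $\alpha_0$, $\beta_0$ or $\gamma_0$ denotes its true parameter value.

The models define the weight $W=1+a(X;\alpha)e^{\mathrm{OR}(Y\mid X;\gamma)}$ and, for any function $D$ of $(Z,Y,X)$, the working conditional mean

$$
E(D\mid R=0,X;\beta,\gamma)=\frac{E\{e^{\mathrm{OR}(Y\mid X;\gamma)}D\mid R=1,X;\beta\}}{E\{e^{\mathrm{OR}(Y\mid X;\gamma)}\mid R=1,X;\beta\}}. \tag{2}
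$$

The analyst chooses functions $G(X,Z)$ and $H(X)$ with the dimensions of $\gamma$ and $\alpha$. Put

$$
M=E(Y\mid R=0,X;\beta,\gamma),\qquad G_1=G-E(G\mid R=0,X;\beta,\gamma).
$$

Two extended models are also chosen. The extended weight $W_{\rm ext}$ is $W$ with $a(X;\alpha)$ replaced by a positive function $a_{\rm ext}(X;\phi)$ that equals $a(X;\alpha)$ at $\phi=0$. The extended outcome model $M_{\rm ext}=M_{\rm ext}(X;\psi)$ equals $M$ at $\psi=0$. Both may depend on $(\alpha,\beta,\gamma)$, and their form is otherwise arbitrary.

With $\widehat E$ denoting the sample average, the parameters $\beta$, $(\alpha,\gamma)$, $\phi$ and $\psi$ are estimated in that order from

$$
\widehat E(RS)=0, \tag{3}
$$

$$
\widehat E\{(WR-1)G_1\}=0,\qquad \widehat E\{(WR-1)H\}=0, \tag{4}
$$

$$
\widehat E\{(W_{\rm ext}R-1)(M-\widehat\mu_{\rm reg})\}=0, \tag{5}
$$

$$
\widehat E\{(W-1)R(Y-M_{\rm ext})\}=0, \tag{6}
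$$

where $\widehat\mu_{\rm reg}=\widehat E\{RY+(1-R)M\}$. At the fitted values, the three estimators are

$$
\widehat\mu_1=\widehat E\{WR(Y-M)+M\},\qquad
\widehat\mu_2=\frac{\widehat E(W_{\rm ext}RY)}{\widehat E(W_{\rm ext}R)},\qquad
\widehat\mu_3=\widehat E\{RY+(1-R)M_{\rm ext}\}. \tag{7}
$$

Replacing $\widehat E$ by $E$ throughout gives the population equations, whose solutions we mark with a star. It also gives the probability limits $\mu_{\rm reg},\mu_1,\mu_2,\mu_3$. The usual regularity conditions for this passage to the limit are implicit in the original theorem; we assume them too and list them in the Appendix.

We say that the population equations have *unique solutions* if each determines the parameter that it estimates, with the other parameters held at their limits. Thus (3) determines $\beta$, (4) determines $(\alpha,\gamma)$ with its first half determining $\gamma$, (5) determines $\phi$, and (6) determines $\psi$. We return to this convention in §3.

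**Theorem 1** (Miao & Tchetgen Tchetgen, 2016). *Suppose that Assumption 1 holds, that the log odds ratio model is correct, and that the population equations (3)–(6) have unique solutions. If at least one of the two baseline models is correct, then $\widehat\mu_1$, $\widehat\mu_2$ and $\widehat\mu_3$ converge in probability to $\mu$.*

The proof is in the Appendix. It also shows that $\phi^*=0$ under a correct baseline propensity score model and that $\psi^*=0$ under a correct baseline outcome model. These are the two facts behind the goodness-of-fit tests of the original paper.

## 3. Relation to previous proofs and comparisons

The closest argument, and the only earlier one we know that covers all three estimators, is that of Miao & Tchetgen Tchetgen (2016). Their lemma contains three limit statements and is proved in a separate supplement. Even granting the lemma, their Appendix needs five further arguments: one for $\widehat\mu_1$ and two each for $\widehat\mu_2$ and $\widehat\mu_3$, including a four-term decomposition of $\widehat\mu_2$. Here the lemma is replaced by one exact identity with a one-line proof. The five arguments are replaced by one display, (A3), which is read once for each baseline model. Consistency of $\widehat\gamma$ is proved along the way.

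The ingredients have precedents. Our identity is a form of the exponential tilting relation between complete and incomplete cases, used by Kim & Yu (2011) and Miao et al. (2015). The product form of the bias is familiar from Robins et al. (2008), and is the mixed bias property of Rotnitzky et al. (2021), who treat a mean under a known tilt. Using an estimating equation to bring a regression or weighting estimator into augmented form is an idea found in Robins et al. (2007) and extended by Rotnitzky et al. (2025). Miao & Tchetgen Tchetgen (2016, §3) themselves record product formulae for the biases of $\widehat\mu_1$ and $\widehat\mu_3$ when discussing failure of both models.

The general mixed bias results do not by themselves give Theorem 1. One would still have to find the limits of $\widehat\gamma$, $\widehat\phi$ and $\widehat\psi$, and deal with the normalization in $\widehat\mu_2$. Our contribution is to do all of this in the same calculation as the bias, without influence function theory.

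The original statement asks for a unique solution without saying in which unknowns. Our convention for $\gamma$ follows Theorem 6 of Miao et al. (2015), where the first half of (4) is an equation for $\gamma$ with the other parameters held fixed. If one asks only for a unique joint solution, the conclusion is false. In the example in the Appendix, the outcome and odds ratio models are correct and the joint solution is unique, yet all three estimators converge to $1/2$ while $\mu=5/8$.

Our proof also shows what remains true if the separate requirement on $\gamma$ is dropped. That requirement is used only in the case of a correct outcome model, where the first half of (4) holds at $(\alpha,\gamma_0)$ for every $\alpha$. Joint uniqueness in (4) then gives $\gamma^*=\gamma_0$ if and only if the second half has a root in $\alpha$ at $\gamma_0$. The rest of the proof is unchanged, so it covers every case in which $\widehat\gamma$ is consistent.

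## 4. Discussion

Assumption 1(i) and the conditions for identifying the full data law are not used in the calculation; their role is to make unique solutions possible. The outcome model enters only through the orthogonality relations (A2). It therefore need not be correct as a density: it is enough that (2), evaluated at $(\beta^*,\gamma_0)$, gives the true conditional means of $Y$ and $G$ among the incomplete cases.

## Appendix

### Proof of Theorem 1

Write $E_0(D)=E\{(1-R)D\}$.

**Lemma A1.** *Let $w=1+b(X)e^{\mathrm{OR}(Y\mid X)}$ with $b>0$, and put $k=b(X)/a(X)$. Under Assumption 1(ii), for any function $D$ of $(Z,Y,X)$ such that $(wR-1)D$ is integrable,*

$$
E\{(w-1)RD\}=E_0(kD),\qquad E\{(wR-1)D\}=E_0\{(k-1)D\}. \tag{A1}
$$

*Proof.* Assumption 1(ii) and (1) give $E\{(w-1)R\mid Z,Y,X\}=k\,E(1-R\mid Z,Y,X)$. Multiply by $D$ and average to get the first equality, and subtract $E_0(D)$ to get the second. ∎

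Taking $b=a$ and averaging given $X$ instead yields $a(X)E\{Re^{\mathrm{OR}(Y\mid X)}D\mid X\}=E\{(1-R)D\mid X\}$. Dividing by the case $D=1$ confirms that (2) is the true conditional mean at $(\beta_0,\gamma_0)$.

*Proof of Theorem 1.* Equation numbers refer to the population equations. Put

$$
k=a(X;\alpha)/a(X),\qquad k_{\rm ext}=a_{\rm ext}(X;\phi)/a(X).
$$

**1. The odds ratio parameter.** At $\gamma=\gamma_0$, the lemma turns (4) into

$$
E_0\{(k-1)G_1\}=0,\qquad E_0\{(k-1)H\}=0 .
$$

If the baseline propensity score model is correct, then $k=1$ at $\alpha_0$, so uniqueness gives $(\alpha^*,\gamma^*)=(\alpha_0,\gamma_0)$.

If the baseline outcome model is correct, its score has mean zero at $\beta_0$, so $\beta^*=\beta_0$. At $(\beta_0,\gamma_0)$, both $G_1$ and $Y-M$ have mean zero given $R=0$ and $X$. Hence

$$
E_0\{v(X)G_1\}=0,\qquad E_0\{v(X)(Y-M)\}=0 \tag{A2}
$$

for any $v$ for which the expectation exists. Taking $v=k-1$ shows that $\gamma_0$ solves the first half of (4) for every $\alpha$, and in particular for $\alpha^*$. So again $\gamma^*=\gamma_0$.

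**2. The three biases.** From now on, all parameters are at their limits. Since $\gamma^*=\gamma_0$, the lemma applies to both $W$ and $W_{\rm ext}$, and (5) and (6) become

$$
E_0\{(k_{\rm ext}-1)(M-\mu_{\rm reg})\}=0,\qquad E_0\{k(Y-M_{\rm ext})\}=0 .
$$

With $c=E(W_{\rm ext}R)>0$, we have

$$
\begin{aligned}
\mu_1-\mu&=E\{(WR-1)(Y-M)\}&&=E_0\{(k-1)(Y-M)\},\\
c(\mu_2-\mu)&=E\{(W_{\rm ext}R-1)(Y-\mu)\}&&=E_0\{(k_{\rm ext}-1)(Y-M+\mu_{\rm reg}-\mu)\},\\
\mu_3-\mu&=-E_0(Y-M_{\rm ext})&&=E_0\{(k-1)(Y-M_{\rm ext})\}.
\end{aligned}
\tag{A3}
$$

The left-hand equalities restate (7). For the right-hand ones, use (A1) in the first two lines, subtract (5) in the second, and add (6) in the third.

**3. Double robustness.** If the baseline propensity score model is correct, then $k=1$, so $\phi=0$ solves (5). Thus $\phi^*=0$ and $k_{\rm ext}=1$, and the first factor vanishes in every line of (A3).

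If the baseline outcome model is correct, then (A2) with $v=k$ shows that $\psi=0$ solves (6), so $\psi^*=0$ and $M_{\rm ext}=M$. With $v=1$ it gives $\mu-\mu_{\rm reg}=E_0(Y-M)=0$. The second factor in every line of (A3) is therefore $Y-M$, and each line vanishes by (A2). ∎

### Regularity conditions

The following standard conditions suffice for the passage to probability limits in §2.

(a) Each parameter ranges over a compact set, which contains the true value if the model is correct and contains zero in the case of $\phi$ and $\psi$. The sample equations have a solution with probability tending to one.

(b) The outcome is integrable. Every variable averaged in $\widehat\mu_{\rm reg}$ and in (3)–(7), with (5) multiplied out, is continuous in the parameters and bounded in norm by an integrable variable that does not depend on them.

(c) If the baseline outcome model is correct, the usual score identity $E(RS)=0$ holds at $\beta_0$.

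For independent, identically distributed data, averages of continuous, integrably dominated functions converge in probability, uniformly over a compact parameter set, to their expectations, which are continuous (Newey & McFadden, 1994, Lemma 2.4). The stacked population equations have a single root, so their norm is bounded away from zero outside any neighbourhood of it. The sample solution therefore converges in probability to that root. Uniform convergence then gives $\widehat\mu_j\to\mu_j$ in probability for $j=1,2,3$.

### A unique joint solution is not sufficient

This example supports the convention in §2 and is not part of the proof of Theorem 1.

Let $X$ and $R$ be independent Bernoulli$(1/2)$ variables. Given $(X,R)$, let $Y$ be Bernoulli$(p_X)$ with $p_0=1/2$ and $p_1=3/4$. Let $Z=Y+\varepsilon$, with $\varepsilon$ standard normal and independent of $(X,R,Y)$. Then Assumption 1 holds and $\mu=5/8$.

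Take the correct model $\mathrm{OR}(y\mid x;\gamma)=\gamma y$, with $\gamma_0=0$, and the correct outcome model in which only $\beta=\mathrm{var}(\varepsilon)$ is unknown. Take also

$$
a(x;\alpha)=(2+e^\alpha)^x,\quad G=(2X-1)Z,\quad H=1,\quad a_{\rm ext}=e^\phi a(X;\alpha),\quad M_{\rm ext}=M+\psi .
$$

Put $t=e^\gamma$, $L_x=1-p_x+p_xt$ and $m_x=p_xt/L_x$. Then $M=m_X$ and $G_1=(2X-1)(Z-M)$, and for every $t$,

$$
E\{Rt^Y(Y-M)\mid X\}=E\{Rt^Y(Z-M)\mid X\}=0 .
$$

Equation (3) gives $\beta^*=1$, and (4) reduces to

$$
m_1-m_0=1/4,\qquad L_0+(2+e^\alpha)L_1=2 .
$$

The first equation is equivalent to $(t-1)(3t-1)=0$. At the true value $t=1$ the second has no root, and at $t=1/3$ its only root is $e^\alpha=2/3$. There $(m_0,m_1)=(1/4,1/2)$ and $\mu_{\rm reg}=1/2$, and (5) and (6) have the unique roots $e^\phi=3/2$ and $\psi=0$. The joint solution is thus unique. At this solution $\mu_1=\mu_3=\mu_{\rm reg}=1/2$ and $\mu_2=(5/8)/(5/4)=1/2$.

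The population system is smooth and triangular in the order $\beta,\gamma,\alpha,\phi,\psi$, and each root is simple. The sample equations therefore have a nearby solution with probability tending to one, and (a)–(c) hold on a sufficiently large compact parameter set with $\beta$ bounded away from zero.

Finally, Miao & Tchetgen Tchetgen (2016) ask that the matrix $E[R\{\partial W/\partial(\alpha,\gamma)\}(G_1,H)]$ be nonsingular at all parameter values. This holds here too, because $E(RG_1\,\partial W/\partial\alpha)=0$, $E(RH\,\partial W/\partial\alpha)=e^\alpha L_1/4>0$ and, since $L_1<3L_0/2$,

$$
E\left(RG_1\frac{\partial W}{\partial\gamma}\right)=\frac{t}{64}\left\{\frac{3(2+e^\alpha)}{L_1}-\frac{4}{L_0}\right\}>0 .
$$
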